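\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\SDP}{SDP}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\tp}{^{\mathrm T}}

\title{Bounding the Communication for Linear Control with Non-Gaussian Noise and Nonlinear Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

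\begin{document}
\maketitle

\begin{abstract}
We consider a linear plant with a quadratic cost, whose controller has a sensor of its own and also receives messages from an observer of the state. For Gaussian noise and a linear sensor, Sabag, Tian, Kostina and Hassibi expressed the least conditional directed information that meets a cost target as a semidefinite program. We extend their theorem to a pair of bounds for non-Gaussian noise and for nonlinear, adaptively selected sensors. Suppose that each sensor, and the additive channel formed by each plant noise, is less capable than a linear Gaussian channel. The main result is that the program, evaluated at these Gaussian channels, is a lower bound. For sensors that admit an unbiased linear readout of bounded variance, the program evaluated at the second moments is an upper bound. The bounds coincide in the linear Gaussian case. For linear sensors and Student noises with $\nu>2$ degrees of freedom, they differ by a factor $\nu/(\nu-2)$ in the excess cost, at every rate and in every dimension. We also show that a weakly continuous sensor admits such a lower bound for all Gaussian plants if and only if the divergence between its output laws is bounded by a quadratic form in the difference of the states. The bounds carry over to the infinite horizon for stabilizable and detectable time-invariant systems.
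\end{abstract}

\section{Introduction}

In a networked control system, better performance has to be paid for with communication. The price is well understood when the plant and the sensors are linear and all noises are Gaussian. Actual sensors saturate, quantize, lose samples or count photons, and actual disturbances often have heavy tails. This paper asks how much of the Gaussian answer survives in such systems.

The topology is that of Sabag et al.\ \cite{sabag}. An encoder observes the state of a linear plant and sends messages to a controller. The controller also has a measurement of the state, its side information, which is free of charge. Communication is measured by the conditional directed information, a lower bound on the expected length of a prefix-free code \cite{cuvelier}. In the linear quadratic Gaussian (LQG) case, \cite{sabag} computes the minimum of this quantity under a cost constraint by a semidefinite program (SDP) of log-determinant type. The case without side information is due to Tanaka et al.\ \cite{tanaka}.

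We show that the same program governs a much larger class of systems. The plant noise and the sensor are both viewed as channels, and each is compared with a Gaussian channel in the ``more capable'' order of K\"orner and Marton \cite{korner}. If both comparisons hold, every policy is matched, in information and in every error covariance, by a linear policy of the Gaussian comparison system. The SDP of that system is therefore a lower bound. If the comparisons hold only up to additive constants, these constants are subtracted. For linear sensors with Student, logistic or Laplace noises nothing is subtracted, and the design of \cite{sabag} turns out to be optimal up to a constant factor in the excess cost. The factor does not depend on the plant, the dimension, the horizon or the rate. For weakly continuous sensors, we prove that our hypothesis on the sensor is necessary up to a factor of four in the signal-to-noise ratio (SNR).

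The proof in \cite{sabag} replaces a policy by a Gaussian one with the same second moments. This step is not available here, because the true error covariances need not satisfy the matrix inequalities of the comparison program. We instead convert the Lagrange multipliers of those inequalities into auxiliary Gaussian measurements, and propagate entropies conditioned on them. The use of multipliers is in the spirit of channel enhancement \cite{wss,liu}. To pass through the dynamics we condition on a linear complement of the next state, a device found in Rioul's proof of the entropy power inequality \cite{rioul}. Here it turns the plant noise into the noise of one more sensor.

Control with side information has been studied for scalar Gaussian plants in \cite{khsi}, under linear policies in \cite{stavrou}, and with prefix-free codes in \cite{cuvelier}. In \cite{lev}, the unconditional directed information is proposed as a tighter converse. Recent work proves the sufficiency of linear policies for several encoders \cite{ltk} and for a partially observing encoder \cite{likim}. These results concern linear Gaussian models. For non-Gaussian noise, the closest work is that of Kostina and Hassibi \cite{kh}, whose closed-form lower bounds use the entropy power of the noise. They have no side information at the controller, and they are in general not tight for vector Gaussian plants \cite[Remark 3]{kh}. Our bound is tight in that case, although theirs can be the larger one for a given non-Gaussian plant without side information. For nonlinear systems, \cite{atay} relates operational rates to the minimal directed information, and \cite{sensing} bounds the sensing information needed for stability. With no communication link, filtering errors are bounded below by the posterior Cram\'er--Rao bound \cite{pcrb}. We will see that its hypothesis, bounded Fisher information, is insufficient once a link is present. We are not aware of an earlier SDP converse for nonlinear side information.

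Section~\ref{sec:setting} defines the problem and recalls the Gaussian program. The results are stated in Section~\ref{sec:results}, illustrated in Section~\ref{sec:examples} and proved in Section~\ref{sec:proofs}.

\section{The setting and problem definition}\label{sec:setting}

Logarithms are natural, $\|x\|_G^2=x\tp Gx$, and $\x^t=(\x_1,\dots,\x_t)$. The letter $Z$, with or without decorations, denotes a standard Gaussian vector that is independent of everything else.

The plant is
\begin{align}
\x_{t+1}=A_t\x_t+B_t\uu_t+\w_t,\qquad \x_1=\w_0,
\end{align}
with $\x_t\in\mathbb R^n$. Each $\w_t$ has zero mean and covariance $W_t\succ0$, and is independent of all variables generated before it. It need not be Gaussian.

A \emph{sensor} is a Markov kernel $p(\cdot|x)$ from $\mathbb R^n$ to a Polish space. A family $\mathcal Y_t$ of sensors, possibly a single one, is given for each $t$. Let $\F_t=(\y^t,\f^t,\uu^t)$. A policy acts at time $t$ as follows.
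\begin{enumerate}
\item The controller selects a sensor in $\mathcal Y_t$ as a measurable function of $\F_{t-1}$, and observes its output $\y_t$ for the input $\x_t$.
\item The encoder draws a message $\f_t$ from a kernel $P(\f_t|\x^t,\y^t,\f^{t-1})$.
\item The controller draws $\uu_t$ from a kernel $P(\uu_t|\y^t,\f^t,\uu^{t-1})$.
\end{enumerate}
The encoder is allowed to see $\y^t$, which strengthens the lower bounds. The encoders in our upper bounds ignore it. The cost and the conditional directed information are
\begin{align}
J_T=\sum_{t=1}^T\E\big[\|\x_{t+1}\|_{Q_t}^2+\|\uu_t\|_{R_t}^2\big],\qquad
I_T=\sum_{t=1}^T I(\x^t;\f_t|\f^{t-1},\y^t),
\end{align}
where $Q_t\succeq0$ and $R_t\succ0$. Starting from $S_T=Q_T$, define
\begin{align*}
K_t&=(B_t\tp S_tB_t+R_t)^{-1}B_t\tp S_tA_t, & \Theta_t&=K_t\tp(B_t\tp S_tB_t+R_t)K_t,\\
\Phi_t&=A_t\tp S_tA_t-\Theta_t, & S_{t-1}&=\Phi_t+Q_{t-1}.
\end{align*}
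For any policy of finite cost, completing the squares gives
\begin{align}\label{eq:squares}
J_T=\Gamma_{\min}+\sum_{t=1}^T\E\|\uu_t+K_t\x_t\|^2_{B_t\tp S_tB_t+R_t}
\ge\Gamma_{\min}+\sum_{t=1}^T\Tr(\Theta_t\Sigma_t).
\end{align}
Here $\Gamma_{\min}=\Tr(\Phi_1W_0)+\sum_{t=1}^T\Tr(S_tW_t)$ is the optimal cost under full observation, and $\Sigma_t=\E\Cov(\x_t|\F_t)$. The matrix $\Sigma_t$ is finite for every policy, since $\x_t$ differs from the uncontrolled state by a function of $\uu^{t-1}$. For an \emph{excess cost} $d>0$, the quantity of interest is
\begin{align}
\Rate(d)=\inf\{I_T:\ J_T\le\Gamma_{\min}+d\}.
\end{align}

We now recall the program of \cite{sabag}. Its parameters are noise covariances $W=(W_t)$, $W_t\succ0$, and SNR matrices $G=(G_t)$, $G_t\succeq0$. For a sequence $P=(P_t)_{t=1}^T$, let
\begin{align}
P_1^-=W_0,\qquad P_{t+1}^-=A_tP_tA_t\tp+W_t,\qquad P_t^+=\big((P_t^-)^{-1}+G_t\big)^{-1}.
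\end{align}
Call $P$ \emph{admissible} for $(W,G)$ if $0\prec P_t\preceq P_t^+$ for all $t$, and set
\begin{align}\label{eq:sdp}
r(P)&=\frac12\sum_{t=1}^T\log\frac{\det P_t^+}{\det P_t},\nonumber\\
\SDP(d;W,G)&=\min\Big\{r(P):\ P\text{ admissible},\ \sum_{t=1}^T\Tr(\Theta_tP_t)\le d\Big\}.
\end{align}
Regrouping the terms gives $r(P)=\frac12\log\det P_1^+-\frac12\log\det P_T+\sum_{t<T}\ell_t(P_t)$, where
\begin{align}\label{eq:ell}
\ell_t(P)={}&\tfrac12\log\det W_t-\tfrac12\log\det\big[(P^{-1}+A_t\tp W_t^{-1}A_t)^{-1}\big]\nonumber\\
&-\tfrac12\log\det\big(I+G_{t+1}(A_tPA_t\tp+W_t)\big).
\end{align}
For $M\succeq0$, the map $P\mapsto(P^{-1}+M)^{-1}$ is increasing and concave in the semidefinite order. Hence $\ell_t$, $r$ and the admissible set are convex. Schur complements turn \eqref{eq:sdp} into the log-determinant program of \cite[Th.~2]{sabag}. That theorem states that $\Rate(d)=\SDP(d;W,G)$ when the $\w_t$ are Gaussian, $\y_t=C_t\x_t+\vv_t$ with $\vv_t\sim\mathcal N(0,V_t)$, and $G_t=C_t\tp V_t^{-1}C_t$.

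\section{Results}\label{sec:results}

We first define the comparison with Gaussian channels. We then reduce general policies to linear Gaussian ones, derive the SDP bounds and describe the design behind the upper bound. The last two subsections treat the necessity of the hypothesis and the infinite horizon.

\subsection{Domination by a Gaussian channel}

\begin{definition}
Let $G\succeq0$ and $c\ge0$. A channel with input $X\in\mathbb R^n$ and output $Y$ is \emph{$(G,c)$-dominated} if
\begin{align}\label{eq:dom}
I(X;Y)\le I(X;G^{1/2}X+Z)+c
\end{align}
for every finitely supported $X$. If $c=0$, we say that it is \emph{$G$-dominated}.
\end{definition}

The definition does not require $Y$ to be a degraded version of the Gaussian output. It is closely tied to the pairwise condition
\begin{align}\label{eq:kl}
D\big(p(\cdot|x)\,\|\,p(\cdot|x')\big)\le\tfrac12\|x-x'\|_G^2\qquad\text{for all }x,x'\in\mathbb R^n.
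\end{align}

\begin{lemma}[Dominated channels]\label{lem:dom}
\leavevmode
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:dom} extends to every $X$ with a finite second moment. Processing the output preserves domination. Applying a matrix $C$ to the input changes $(G,c)$ to $(C\tp GC,c)$. For two conditionally independent outputs, the parameters add.
\item[(b)] Every channel that satisfies \eqref{eq:kl} is $4G$-dominated.
\item[(c)] A channel that satisfies \eqref{eq:kl} is $G$-dominated if $Y$ is a Poisson process with a finite intensity measure depending on $x$, or if $Y=(\omega,\phi(x,\omega)+Z)$ with $\omega$ independent of the input. In the latter case, \eqref{eq:kl} reads $\E\|\phi(x,\omega)-\phi(x',\omega)\|^2\le\|x-x'\|_G^2$.
\item[(d)] If $v$ has density $e^{-\varphi}$ with $0\preceq\nabla^2\varphi\preceq G$ and $G\succ0$, then $x\mapsto x+v$ is $G$-dominated.
\item[(e)] If $v$ has finite covariance and finite differential entropy, then $x\mapsto x+v$ is $(G,c)$-dominated for every $G\succ0$, with $c=h(v+G^{-1/2}Z)-h(v)$.
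\end{enumerate}
\end{lemma}

Part (b) combines the two bounds on mutual information of Haussler and Opper \cite{haussler}. For deterministic $\phi$, part (c) is the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{aishwarya}. Part (e) follows Zamir's rate-loss argument \cite{zamir}. All parts are proved in Section~\ref{sec:prooflemma}.

The lower and upper bounds use the following assumptions, respectively, for $t=1,\dots,T$.
\begin{enumerate}
\item[(L)] The channel $x\mapsto x+\w_{t-1}$ is $(\underline W_{t-1}^{-1},b_t)$-dominated, with $\underline W_{t-1}\succ0$, and every sensor in $\mathcal Y_t$ is $(\overline G_t,c_t)$-dominated. We write $\delta=\sum_{t=1}^T(b_t+c_t)$.
\item[(U)] Some sensor in $\mathcal Y_t$ has a readout $\eta_t$ with $\E[\eta_t(Y)|x]=C_tx$ and $\Cov(\eta_t(Y)|x)\preceq V_t$ for all $x$, where $V_t\succ0$. We write $\underline G_t=C_t\tp V_t^{-1}C_t$.
\end{enumerate}
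Assumption (U) always holds with $C_t=0$.

\subsection{Policy structure}

\begin{theorem}[Reduction to a linear Gaussian policy]\label{th:structure}
Assume (L). For every policy with $I_T<\infty$, there is a sequence $P$, admissible for $(\underline W,\overline G)$, such that
\begin{align}
r(P)\le I_T+\delta\qquad\text{and}\qquad P_t\preceq\Sigma_t,\quad t=1,\dots,T,
\end{align}
where $r$ is computed with the parameters $(\underline W,\overline G)$.
\end{theorem}

An admissible sequence is the sequence of error covariances of a memoryless linear encoder in the Gaussian system with parameters $(\underline W,\overline G)$, and $r(P)$ is the information of that encoder (see Section~\ref{sec:design}). When $\delta=0$, this encoder is at least as good as the given policy for all cost matrices at once. No separation of estimation and control is assumed. In particular, the given policy may steer the state to a region where its sensor is accurate.

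\subsection{SDP bounds}

\begin{theorem}[SDP bounds]\label{th:sdp}
For every $d>0$,
\begin{align}\label{eq:main}
\SDP(d;\underline W,\overline G)-\delta\ \le\ \Rate(d)\ \le\ \SDP(d;W,\underline G),
\end{align}
where the lower bound holds under (L) and the upper bound under (U). In particular, suppose that the $\w_t$ are Gaussian, every sensor in $\mathcal Y_t$ is $G_t$-dominated, and $\mathcal Y_t$ contains a linear Gaussian sensor with SNR matrix $G_t$. Then $\Rate(d)=\SDP(d;W,G)$.
\end{theorem}

The case in which $\mathcal Y_t$ contains only the linear sensor is \cite[Th.~2]{sabag}. Both sides of \eqref{eq:main} are instances of the same program, so no new solver is needed.

For additive noises, the two sides are related by a change of scale. Call a zero-mean noise $v$ with covariance $V\succ0$ \emph{$\rho$-regular} if $x\mapsto x+v$ is $\rho V^{-1}$-dominated.

\begin{corollary}[Constant-factor optimality]\label{co:factor}
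Let $\y_t=C_t\x_t+\vv_t$ with $\Cov(\vv_t)=V_t$, and put $G_t=C_t\tp V_t^{-1}C_t$. If all $\w_t$ and $\vv_t$ are $\rho$-regular, then
\begin{align}\label{eq:factor}
\SDP(\rho d;W,G)\le\Rate(d)\le\SDP(d;W,G)\qquad\text{for all }d>0.
\end{align}
\end{corollary}

Thus, if some policy attains excess cost $d$, the linear design attains excess cost at most $\rho d$ with no more information. This holds even if the former policy has $\y^t$ at the encoder.

\subsection{System design}\label{sec:design}

The upper bound uses the design of \cite{sabag}, fed with the readouts from (U). Let $P$ attain $\SDP(d;W,\underline G)$, and choose $D_t$ with $D_t\tp D_t=P_t^{-1}-(P_t^+)^{-1}$. The encoder sends $\f_t=D_t\x_t+\m_t$, with independent $\m_t\sim\mathcal N(0,I)$. Starting from $\hat\x_1^-=0$, the controller computes
\begin{align}\label{eq:filter}
\hat\x_t^+&=\hat\x_t^-+P_t^+C_t\tp V_t^{-1}\big(\eta_t(\y_t)-C_t\hat\x_t^-\big), &
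\hat\x_t&=\hat\x_t^++P_tD_t\tp(\f_t-D_t\hat\x_t^+),\nonumber\\
\uu_t&=-K_t\hat\x_t, & \hat\x_{t+1}^-&=A_t\hat\x_t+B_t\uu_t.
\end{align}

\subsection{Which sensors obey an SDP bound}

Fix a sensor $p$ on $\mathbb R^n$. Consider all finite-horizon problems with Gaussian plant noise in which, at each time, either $p$ is the only sensor or there is no measurement. Put $G_t=G$ at times of the first kind and $G_t=0$ otherwise. Call $G$ \emph{valid} for $p$ if $\Rate(d)\ge\SDP(d;W,(G_t))$ in all these problems and for all $d>0$.

\begin{theorem}[Necessity]\label{th:nec}
Let $x\mapsto p(\cdot|x)$ be weakly continuous. If $G$ is valid for $p$, then \eqref{eq:kl} holds. Conversely, if \eqref{eq:kl} holds, then $4G$ is valid. For the two kinds of sensors in Lemma~\ref{lem:dom}(c), $G$ is valid if and only if \eqref{eq:kl} holds.
\end{theorem}

For example, let $y=x+v$, where $v$ has density $\pi^{-1}\cos^2(v/2)$ on $[-\pi,\pi]$. The Fisher information equals one, but the divergences in \eqref{eq:kl} are infinite for $x\ne x'$. Hence no $G$ is valid. The SNR in Theorem~\ref{th:sdp} therefore cannot be replaced by the Fisher information, and the term $\delta$ cannot be removed in general.

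\subsection{The infinite-horizon setting}

Let the system matrices, the cost matrices, the noise covariance and the parameters in (L) and (U) be independent of $t$. Assume that $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. Let $S$ be the stabilizing fixed point of the Riccati recursion, with corresponding $K$ and $\Theta$. Define $\Rate_\infty(d)$ as the infimum of $\limsup_T I_T/T$ subject to $\limsup_T J_T/T\le\Tr(SW)+d$. With $\ell$ as in \eqref{eq:ell} and $g(P)=((APA\tp+W)^{-1}+G)^{-1}$, let
\begin{align}\label{eq:sdpinf}
\SDP_\infty(d;W,G)=\min\{\ell(P):\ 0\prec P\preceq g(P),\ \Tr(\Theta P)\le d\}.
\end{align}

\begin{theorem}\label{th:inf}
In this setting, for every $d>0$,
\begin{align}
\SDP_\infty(d;\underline W,\overline G)-b-c\ \le\ \Rate_\infty(d)\ \le\ \SDP_\infty(d;W,\underline G),
\end{align}
where the lower bound holds under (L). The upper bound holds under (U) and is achieved with a time-invariant policy. Under the assumptions of Corollary~\ref{co:factor}, \eqref{eq:factor} holds for $\Rate_\infty$ and $\SDP_\infty$.
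\end{theorem}

\begin{remark}
Detectability is stronger than the unit-circle condition in \cite[Th.~3]{sabag}. It cannot be relaxed to that condition unless stability is imposed separately. For $A=2$, $B=R=1$, $Q=0$ and no sensor, the zero policy has no cost, whereas \eqref{eq:sdpinf} is at least $\log2$.
\end{remark}

\begin{remark}
A useful converse must retain the constraint $P\preceq g(P)$, even though the true error covariance may violate it. Suppose that $A$ is invertible, $G\succ0$, and there are fewer inputs than states, so that $\Theta$ is singular. Then $\ell(P)\to-\infty$ as $P$ grows along the kernel of $\Theta$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Heavy-tailed noise}

By Lemma~\ref{lem:dom}(a), $\rho$-regularity is preserved by invertible linear maps and by stacking independent noises. The following constants therefore apply in every dimension.
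\begin{itemize}
\item A Student vector with $\nu>2$ degrees of freedom is $v=Z/\sqrt\omega$ with $\omega\sim\chi^2_\nu/\nu$, and has covariance $\frac{\nu}{\nu-2}I$. The output $x+v$ is a function of $(\omega,\sqrt\omega\,x+Z)$, and $\E\omega=1$. Lemma~\ref{lem:dom}(c) gives $\rho=\nu/(\nu-2)$.
\item The standard logistic law has variance $\pi^2/3$ and $0\le\varphi''\le1/2$. Lemma~\ref{lem:dom}(d) gives $\rho=\pi^2/6$.
\item The standard Laplace law has variance $2$, and its divergence from a shift by $a$ is $|a|+e^{-|a|}-1\le a^2/2$. Lemma~\ref{lem:dom}(b) gives $\rho=8$.
\end{itemize}
For Student noises with $\nu=12$ in both the plant and a linear sensor, the linear design is within $20\%$ of the optimal excess cost at every rate.

\subsection{Nonlinear sensors}

Let the plant noise be Gaussian. The saturating sensor $\operatorname{sat}(Cx)+Z$, with coordinatewise clipping, is $C\tp C$-dominated, and so is any quantization of it. If its output is delivered with probability $q$, independently of everything else, it is $qC\tp C$-dominated.

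Next, let $\mathcal Y_t$ consist of all sensors $\phi(x)+Z$, of any output dimension, with $\|\phi(x)-\phi(x')\|\le\|x-x'\|_{G_t}$. Theorem~\ref{th:sdp} solves the joint design of the sensor, the encoder and the controller exactly. The value is $\SDP(d;W,G)$, so adapting a nonlinear sensor to past messages gains nothing.

\subsection{Scalar systems}

For $n=1$ and $\Theta>0$, the function $\ell$ is decreasing, and $P\le g(P)$ is equivalent to $\ell(P)\ge0$. Both bounds in Theorem~\ref{th:inf} are then given by the formula of \cite[Cor.~1]{sabag},
\begin{align*}
\SDP_\infty(d;W,G)=\max\Big\{0,\ \frac12\log\frac{A^2+W\Theta/d}{1+G(W+A^2d/\Theta)}\Big\},
\end{align*}
evaluated at the respective parameters.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:structure} (Reduction to a linear Gaussian policy)}

For $M\succeq0$ and $P\succ0$, define
\begin{align*}
h_M(X|U)=h(X|U,M^{1/2}X+Z),\qquad \gamma_M(P)=\tfrac12\log\det\big(2\pi e(P^{-1}+M)^{-1}\big).
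\end{align*}
Thus $\gamma_M(P)=h_M(X)$ for $X\sim\mathcal N(0,P)$, and $\nabla\gamma_M(P)=\frac12(P+PMP)^{-1}$.

Let $Y$ be the output of a $(G,c)$-dominated channel whose input $X$ has finite entropy and covariance. Apply \eqref{eq:dom} conditionally on $M^{1/2}X+Z$. The SNR matrices of independent Gaussian measurements add, so
\begin{align}\label{eq:update}
h_M(X|Y)\ge h_{M+G}(X)-c.
\end{align}
This handles the sensors. The next lemma handles the dynamics.

\begin{lemma}[One step of the dynamics]\label{lem:step}
Let $w$ have finite covariance, and let $x\mapsto x+w$ be $(W^{-1},b)$-dominated. Let $M,M'\succeq0$, $P\succ0$ and $P'=APA\tp+W$, and suppose that
\begin{align*}
\Xi\triangleq\nabla\gamma_M(P)-A\tp\nabla\gamma_{M'}(P')A\succ0.
\end{align*}
Then every $X$ that is independent of $w$, with finite entropy and covariance $\Sigma$, satisfies
\begin{align}\label{eq:step}
h_{M'}(AX+w)-h_M(X)+\Tr(\Xi\Sigma)\ge\gamma_{M'}(P')-\gamma_M(P)+\Tr(\Xi P)-b.
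\end{align}
\end{lemma}

\begin{proof}
Put $X'=AX+w$ and $O=X-LX'$ for a square matrix $L$. Suppose first that $L$ is invertible, and let $H=L^{-1}$. Given $O$, the vector $X'$ is a translate of $HX$. Moreover, $-HO=(A-H)X+w$ is the output of a dominated channel with input $X$. By \eqref{eq:update},
\begin{align}\label{eq:pull}
h_{M'}(X')\ge h_{M'}(X'|O)&=h_{H\tp M'H}(X|O)+\log|\det H|\nonumber\\
&\ge h_N(X)+\log|\det H|-b,
\end{align}
where $N=H\tp M'H+(A-H)\tp W^{-1}(A-H)$.

Let $\psi_L(\Sigma)$ be the value of $h_{M'}(X'|O)$ when $X\sim\mathcal N(0,\Sigma)$ and $w\sim\mathcal N(0,W)$. For invertible $L$, the computation above gives $\psi_L=\gamma_N+\log|\det H|$. For every $L$, singular or not, $(X',O)$ is an invertible linear image of $(X,w)$. Hence $\psi_L(\Sigma)$ is smooth in $(L,\Sigma)$ for $\Sigma\succ0$. Conditioning reduces entropy, so $\psi_L(\Sigma)\le\gamma_{M'}(A\Sigma A\tp+W)$. Equality holds at $\Sigma=P$ and $L=L_0\triangleq PA\tp(P')^{-1}$, where $O$ is independent of $X'$. It follows that
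\begin{align}\label{eq:touch}
\psi_{L_0}(P)=\gamma_{M'}(P'),\qquad\nabla\psi_{L_0}(P)=A\tp\nabla\gamma_{M'}(P')A.
\end{align}

Take $L$ invertible and close to $L_0$. Then $\Xi_L\triangleq\nabla\gamma_M(P)-\nabla\gamma_N(P)$ is close to $\Xi$, and thus positive definite. By the formula for $\nabla\gamma_M$, this means that $N\succ M$. The Gaussian maximum entropy bound, with the best linear estimate of $X$ from $M^{1/2}X+Z$, gives
\begin{align*}
h_M(X)-h_N(X)&=I\big(X;(N-M)^{1/2}X+Z'\,\big|\,M^{1/2}X+Z\big)\\
&\le\tfrac12\log\det\big(I+(N-M)(\Sigma^{-1}+M)^{-1}\big)\\
&=\gamma_M(\Sigma)-\gamma_N(\Sigma)\\
&\le\gamma_M(P)-\gamma_N(P)+\Tr\big(\Xi_L(\Sigma-P)\big).
\end{align*}
The last step holds because the second line is concave in $\Sigma$. Together with \eqref{eq:pull},
\begin{align*}
h_{M'}(X')-h_M(X)\ge\psi_L(P)-\gamma_M(P)-\Tr\big(\Xi_L(\Sigma-P)\big)-b.
\end{align*}
Let $L\to L_0$ and use \eqref{eq:touch}.
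\end{proof}

Two special cases with $A=0$ are needed at the ends of the horizon. Taking $X\sim\mathcal N(0,P)$ gives the first inequality below, and taking $w$ Gaussian gives the second:
\begin{align}\label{eq:ends}
h_{M'}(w)\ge\gamma_{M'}(W)-b,\qquad h_M(X)\le\gamma_M(P)+\Tr\big(\nabla\gamma_M(P)(\Sigma-P)\big).
\end{align}

In the rest of this subsection, $P_t^\pm$, $r$ and admissibility refer to $(\underline W,\overline G)$, and we write $G_t$ for $\overline G_t$. The theorem is obtained from four claims.
\begin{enumerate}
\item For all $M_1,\dots,M_T\succeq0$,
\begin{align}\label{eq:claim1}
I_T\ge\sum_{t=1}^T\big[h_{M_t+G_t}(\x_t|\F_{t-1})-h_{M_t}(\x_t|\F_t)-c_t\big].
\end{align}
\item For all $\Xi_1,\dots,\Xi_T\succ0$, the function $r(P)+\sum_t\Tr(\Xi_tP_t)$ has an admissible minimizer $P$, and there are $M_t\succeq0$ such that
\begin{align}
\gamma_{M_t+G_t}(P_t^-)-\gamma_{M_t}(P_t)&=\tfrac12\log(\det P_t^+/\det P_t),\label{eq:value}\\
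\nabla\gamma_{M_t}(P_t)-A_t\tp\nabla\gamma_{M_{t+1}+G_{t+1}}(P_{t+1}^-)A_t&=\Xi_t.\label{eq:slope}
\end{align}
For $t=T$, the second term in \eqref{eq:slope} is absent.
\item For this minimizer, $I_T+\delta+\sum_t\Tr(\Xi_t\Sigma_t)\ge r(P)+\sum_t\Tr(\Xi_tP_t)$.
\item Claim 3, for all choices of $(\Xi_t)$, implies the theorem.
\end{enumerate}

\underline{Claim 1:} Let $\g_t=M_t^{1/2}\x_t+Z_t$. Given $(\x^t,\y^t,\f^{t-1})$, the message $\f_t$ is independent of $(\uu^{t-1},\g_t)$. Therefore
\begin{align*}
I(\x^t;\f_t|\f^{t-1},\y^t)&=I(\x^t,\uu^{t-1},\g_t;\f_t|\f^{t-1},\y^t)\\
&\ge I(\x_t;\f_t|\F_{t-1},\y_t,\g_t)\\
&\stackrel{(a)}=h_{M_t}(\x_t|\F_{t-1},\y_t)-h_{M_t}(\x_t|\F_t)\\
&\stackrel{(b)}\ge h_{M_t+G_t}(\x_t|\F_{t-1})-c_t-h_{M_t}(\x_t|\F_t).
\end{align*}
Step $(a)$ holds because $\uu_t$ is independent of $(\x_t,\g_t)$ given $(\F_{t-1},\y_t,\f_t)$. Step $(b)$ is \eqref{eq:update}, applied for each value of $\F_{t-1}$, which fixes the sensor.

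All these entropies are finite. They are bounded above through their covariances. From below, $h_M(\x_t|\F_{t-1})\ge h_M(\w_{t-1})>-\infty$ by \eqref{eq:ends}. Conditioning further on $\y_t$ and $\f_t$ removes a finite amount, by domination and by $I_T<\infty$.

\underline{Claim 2:} The admissible set is bounded. On it, each summand of $r$ is nonnegative and $P_t^+\succeq(\underline W_{t-1}^{-1}+G_t)^{-1}$. So the sublevel sets of $r$ stay away from singular matrices and are compact, and a minimizer exists. The problem is convex, and $P_t=\epsilon I$ is strictly admissible for small $\epsilon$. The Karush--Kuhn--Tucker conditions thus give $\Lambda_t\succeq0$ with $\Lambda_tP_t=\Lambda_tP_t^+$ and
\begin{align}\label{eq:kkt}
\tfrac12P_t^{-1}-\Lambda_t=\Xi_t+F_t\tp\big(\tfrac12(P_{t+1}^+)^{-1}-\Lambda_{t+1}\big)F_t,
\qquad F_t=P_{t+1}^+(P_{t+1}^-)^{-1}A_t.
\end{align}
The last term is absent for $t=T$.

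Suppose that the left side of \eqref{eq:kkt} is positive definite at time $t$, as it is for $t=T$. Then the eigenvalues of $2\Lambda_tP_t=2\Lambda_tP_t^+$ lie in $[0,1)$, so $\frac12(P_t^+)^{-1}-\Lambda_t\succ0$. By \eqref{eq:kkt}, the left side is then positive definite at time $t-1$. By induction, we may define for all $t$
\begin{align*}
M_t=(I-2\Lambda_tP_t)^{-1}2\Lambda_t=\sum_{k\ge0}(2\Lambda_tP_t)^k\,2\Lambda_t\succeq0.
\end{align*}
This matrix satisfies $I+M_tP_t=I+M_tP_t^+=(I-2\Lambda_tP_t)^{-1}$. Consequently, for both $\Pi=P_t$ and $\Pi=P_t^+$,
\begin{align*}
\gamma_{M_t}(\Pi)=\tfrac12\log\det(2\pi e\Pi)+\tfrac12\log\det(I-2\Lambda_tP_t),\qquad
\nabla\gamma_{M_t}(\Pi)=\tfrac12\Pi^{-1}-\Lambda_t.
\end{align*}
Also, $\gamma_{M_t+G_t}(P_t^-)=\gamma_{M_t}(P_t^+)$ holds identically in $P_t^-$. This gives \eqref{eq:value}, and the chain rule turns \eqref{eq:kkt} into \eqref{eq:slope}.

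\underline{Claim 3:} Use these $M_t$ in \eqref{eq:claim1}, and add $\sum_t\Tr(\Xi_t\Sigma_t)$ to both sides. For $t<T$, collect the terms
\begin{align*}
h_{M_{t+1}+G_{t+1}}(\x_{t+1}|\F_t)-h_{M_t}(\x_t|\F_t)+\Tr(\Xi_t\Sigma_t).
\end{align*}
Given $\F_t$, the state $\x_{t+1}$ is a translate of $A_t\x_t+\w_t$. By \eqref{eq:slope}, Lemma~\ref{lem:step} applies to almost every conditional law of $\x_t$. Averaging, the collected terms are at least
\begin{align*}
\gamma_{M_{t+1}+G_{t+1}}(P_{t+1}^-)-\gamma_{M_t}(P_t)+\Tr(\Xi_tP_t)-b_{t+1}.
\end{align*}
By \eqref{eq:ends}, the remaining terms satisfy
\begin{align*}
h_{M_1+G_1}(\x_1)&\ge\gamma_{M_1+G_1}(P_1^-)-b_1,\\
-h_{M_T}(\x_T|\F_T)+\Tr(\Xi_T\Sigma_T)&\ge-\gamma_{M_T}(P_T)+\Tr(\Xi_TP_T).
\end{align*}
Sum these bounds and use \eqref{eq:value}.

\underline{Claim 4:} Let $\mathcal U$ be the set of tuples $(a,E_1,\dots,E_T)$ for which some admissible $P$ has $r(P)\le a$ and $P_t\preceq E_t$ for all $t$. This set is convex, and it is closed because the sublevel sets of $r$ are compact. Suppose that $(I_T+\delta,\Sigma_1,\dots,\Sigma_T)\notin\mathcal U$. Strict separation gives a number $\mu$ and symmetric matrices $\Xi_t$ with
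\begin{align*}
\mu(I_T+\delta)+\sum_t\Tr(\Xi_t\Sigma_t)<\inf_{\mathcal U}\Big[\mu a+\sum_t\Tr(\Xi_tE_t)\Big].
\end{align*}
Since $\mathcal U$ is closed under increasing any coordinate, $\mu\ge0$ and $\Xi_t\succeq0$. Since $a\ge0$ and $E_t\succeq0$ on $\mathcal U$, the strict inequality survives adding a small $\epsilon$ to $\mu$ and $\epsilon I$ to each $\Xi_t$. Dividing by $\mu+\epsilon$ contradicts Claim 3. \qed

\subsection{Proofs of Theorem~\ref{th:sdp} and Corollary~\ref{co:factor}}

If a policy has excess cost at most $d$, then $\sum_t\Tr(\Theta_t\Sigma_t)\le d$ by \eqref{eq:squares}. The sequence given by Theorem~\ref{th:structure} is then feasible for $\SDP(d;\underline W,\overline G)$. This proves the lower bound.

For the upper bound, use the design \eqref{eq:filter}. Let $\e_t^-$, $\e_t^+$ and $\e_t$ be the errors of $\hat\x_t^-$, $\hat\x_t^+$ and $\hat\x_t$, and put $\vv_t=\eta_t(\y_t)-C_t\x_t$. Then
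\begin{align}\label{eq:errors}
\e_t^+&=P_t^+\big((P_t^-)^{-1}\e_t^--C_t\tp V_t^{-1}\vv_t\big),\nonumber\\
\e_t&=P_t\big((P_t^+)^{-1}\e_t^+-D_t\tp\m_t\big),\qquad \e_{t+1}^-=A_t\e_t+\w_t.
\end{align}
In each equation the two terms are uncorrelated. By induction, the second moments of $\e_t^-,\e_t^+,\e_t$ are at most $P_t^-,P_t^+,P_t$. By the equality in \eqref{eq:squares}, the excess cost is at most $\sum_t\Tr(\Theta_tP_t)\le d$. Since $\hat\x_t^+$ is a function of $(\f^{t-1},\y^t)$,
\begin{align}\label{eq:rateub}
I(\x^t;\f_t|\f^{t-1},\y^t)\le h(D_t\e_t^++\m_t)-h(\m_t)\le\tfrac12\log\det(I+D_tP_t^+D_t\tp).
\end{align}
The last expression equals $\frac12\log(\det P_t^+/\det P_t)$, so $I_T\le r(P)$. In the special case stated in the theorem, $\underline W=W$, $\overline G=\underline G=G$ and $\delta=0$.

In Corollary~\ref{co:factor}, (L) holds with $\underline W=W/\rho$, $\overline G=\rho G$ and $\delta=0$. The substitution $P_t\mapsto\rho P_t$ shows that $\SDP(d;W/\rho,\rho G)=\SDP(\rho d;W,G)$. \qed

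\subsection{Proof of Theorem~\ref{th:nec}}

The sufficiency statements follow from Lemma~\ref{lem:dom}(b),(c) and Theorem~\ref{th:sdp}. Suppose that $G$ is valid. We first show that
\begin{align}\label{eq:cap}
I(X;Y)\le\tfrac12\log\det(I+G\Sigma)
\end{align}
whenever $X$ is a finitely supported vector plus independent nondegenerate Gaussian noise. Here $\Sigma=\Cov(X)$, and we put $\mu=\E X$. The idea is that the encoder and the controller can together present the law of $X$ to the sensor.

Take $T=3$, $A_t=B_t=I$, $R_t=\lambda I$, $W_0=\tau I$ and $W_1=W_2=W_3=\epsilon I$, with a measurement at $t=3$ only. Let $\kappa(P)=\frac12\log\det(I+G(P+2\epsilon I))$, and choose
\begin{align*}
Q_1=\nabla\kappa(\Sigma),\qquad Q_2=0,\qquad Q_3=(2\epsilon)^{-1}I.
\end{align*}
The encoder draws $X$ privately, and the policy is
\begin{align*}
\f_1=\x_1-X+\mu,\quad \uu_1=-\f_1;\qquad \f_2=0,\quad \uu_2=\mu;\qquad \f_3=\x_3+\sqrt\epsilon Z,\quad \uu_3=-\f_3.
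\end{align*}
Then $\x_2=X-\mu+\w_1$, $\x_3=X+\w_1+\w_2$ and $\x_4=\w_3-\sqrt\epsilon Z$. The information satisfies
\begin{align}\label{eq:necub}
I_3&\le h(\f_1)-h(X)+h(\f_3|\y_3)-h(\sqrt\epsilon Z)\nonumber\\
&\le\tfrac n2\log\tfrac\tau\epsilon+\tfrac12\log\det(I+\Sigma/\tau)+h(\f_3)-h(X)-I(\f_3;\y_3).
\end{align}

Let $\lambda\to0$. Here $0\preceq\Phi_t\preceq\lambda I$, so $S_t$ and $\Theta_t$ tend to $Q_t$. The excess cost $d$ of the policy tends to $\Tr(Q_1\Sigma)+\epsilon\Tr Q_3$. The admissible set is bounded and does not depend on $\lambda$. Hence, uniformly over sequences feasible for this $d$,
\begin{align*}
\Tr\big(Q_1(P_1-\Sigma)\big)+\Tr\big(Q_3(P_3-\epsilon I)\big)\le o(1).
\end{align*}
Using $P_{t+1}^-\succeq P_t$ and $P_3^-\preceq P_1+2\epsilon I$, and then bounding two concave functions by their tangents,
\begin{align*}
r(P)\ge\tfrac n2\log\tau-\tfrac12\log\det P_3-\kappa(P_1)\ge\tfrac n2\log\tfrac\tau\epsilon-\kappa(\Sigma)-o(1).
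\end{align*}
Since $G$ is valid, comparison with \eqref{eq:necub} and the limit $\tau\to\infty$ give
\begin{align*}
I(\f_3;\y_3)\le\kappa(\Sigma)+h(\f_3)-h(X).
\end{align*}
As $\epsilon\to0$, we have $h(\f_3)\to h(X)$, and $(\f_3,\y_3)$ converges weakly to $(X,Y)$. Lower semicontinuity of mutual information yields \eqref{eq:cap}. The same semicontinuity removes the Gaussian part of $X$, so \eqref{eq:cap} holds for finitely supported $X$.

Finally, we use a rare input, as for the capacity per unit cost \cite{verdu}. Let $X=x$ with probability $\alpha$ and $X=x'$ otherwise. Then \eqref{eq:cap} implies
\begin{align*}
\alpha D\big(p(\cdot|x)\,\|\,\alpha p(\cdot|x)+(1-\alpha)p(\cdot|x')\big)\le\tfrac\alpha2\|x-x'\|_G^2.
\end{align*}
Divide by $\alpha$ and let $\alpha\to0$. Lower semicontinuity of the divergence gives \eqref{eq:kl}. \qed

\subsection{Proof of Theorem~\ref{th:inf}}

For a policy of finite cost, completing the squares with $S$ gives
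\begin{align}\label{eq:squaresinf}
J_T=\E\|\x_1\|^2_{S-Q}-\E\|\x_{T+1}\|^2_{S-Q}+T\Tr(SW)+\sum_{t=1}^T\E\|\uu_t+K\x_t\|^2_{B\tp SB+R}.
\end{align}

\emph{Lower bound.} Take a policy that meets the cost constraint and has $\bar I\triangleq\limsup_T I_T/T<\infty$. Choose $L$ such that $A-LQ^{1/2}$ is stable. Writing
\begin{align*}
\x_{t+1}=(A-LQ^{1/2})\x_t+LQ^{1/2}\x_t+B\uu_t+\w_t
\end{align*}
shows that $\sum_{t\le T}\E\|\x_t\|^2=O(T)$. Hence $\E\|\x_T\|^2+\E\|\x_{T+1}\|^2$ is bounded along some sequence of horizons $T\to\infty$, to which we restrict attention.

For each such $T$, take $P_1,\dots,P_T$ from Theorem~\ref{th:structure}, and let $\bar P$ be their average. Since $P_t\preceq\Sigma_t\preceq\E\x_t\x_t\tp$, both $\bar P$ and $P_T$ stay bounded. By \eqref{eq:squaresinf}, $\Tr(\Theta\bar P)\le d+o(1)$. Let $g$ and $\ell$ have the parameters $(\underline W,\overline G)$. As $g$ is concave and $\ell$ is convex,
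\begin{align*}
\bar P&\preceq\frac1T\Big(P_1^++\sum_{t=1}^Tg(P_t)\Big)\preceq g(\bar P)+\frac1TP_1^+,\\
\ell(\bar P)&\le\frac1T\sum_{t=1}^T\ell(P_t)=\frac1T\Big(r(P)+\frac12\log\frac{\det g(P_T)}{\det P_1^+}\Big)\le\bar I+b+c+o(1).
\end{align*}
Since $\ell(\bar P)\ge\frac12\log(\det g(0)/\det\bar P)$, every limit point of $\bar P$ is positive definite. Such a point is feasible in \eqref{eq:sdpinf} and has value at most $\bar I+b+c$.

\emph{Upper bound.} Let $P$ attain $\SDP_\infty(d;W,\underline G)$. Use \eqref{eq:filter} with the constant matrices $K$, $P$, $P^-=APA\tp+W$ and $P^+=g(P)$. With $F=P(P^-)^{-1}A$, equations \eqref{eq:errors} give
\begin{align*}
\E\e_t\e_t\tp-P\preceq F(\E\e_{t-1}\e_{t-1}\tp-P)F\tp,\qquad
P-FPF\tp\succeq P(P^-)^{-1}W(P^-)^{-1}P\succ0.
\end{align*}
Thus $F$ is stable, and the second moments of $\e_t$ and $\e_t^+$ are at most $P+o(1)$ and $P^++o(1)$. The cost constraint follows from \eqref{eq:squaresinf} and $S\succeq Q$. The argument in \eqref{eq:rateub} gives $\limsup_T I_T/T\le\ell(P)$. The last assertion of the theorem follows from the substitution $P\mapsto\rho P$. \qed

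\subsection{Proof of Lemma~\ref{lem:dom}}\label{sec:prooflemma}

We use two known facts about a bounded random vector $X$. First, $s\mapsto I(X;\sqrt sX+Z)$ is concave, with slope $\frac12\Tr\Cov(X)$ at zero \cite{gsv}. Second, $G\mapsto I(X;G^{1/2}X+Z)$ is concave on the positive semidefinite cone \cite{reeves}. In parts (b)--(e), $X$ is finitely supported with masses $\pi_x$, and $X'$ is an independent copy of $X$.

\underline{Part (a):} Apply \eqref{eq:dom} to the empirical law of $k$ independent samples of $X$, and take expectations. By concavity in the input law, the right side is at most its value for $X$. On the left, quantize $Y$ by a finite partition. The resulting information is bounded and converges to its value for $X$, by the law of large numbers. The supremum over partitions proves the extension. The statements on output processing and on $C$ are immediate. For two outputs, replace them by their Gaussian counterparts one at a time, applying \eqref{eq:dom} conditionally on the other output.

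\underline{Part (b):} Write $p_x=p(\cdot|x)$. Jensen's inequality for the log-sum-exp function gives
\begin{align*}
D\Big(p_x\Big\|\sum_{x'}\pi_{x'}p_{x'}\Big)\le-\log\sum_{x'}\pi_{x'}e^{-D(p_x\|p_{x'})}.
\end{align*}
By \eqref{eq:kl}, it follows that
\begin{align}\label{eq:ho}
I(X;Y)\le-\E\log\E\big[e^{-\|X-X'\|_G^2/2}\,\big|\,X\big].
\end{align}
Let $q_x$ be the density of $U=2G^{1/2}X+Z$ given $X=x$. Use the variational lower bound on $I(X;U)$, with the test posterior proportional to $\pi_x\sqrt{q_x(U)}$, and then Jensen's inequality given $X$:
\begin{align*}
I(X;U)\ge-\E\log\sum_{x'}\pi_{x'}\sqrt{\frac{q_{x'}(U)}{q_X(U)}}\ge-\E\log\sum_{x'}\pi_{x'}\int\sqrt{q_Xq_{x'}}.
\end{align*}
Since $\int\sqrt{q_xq_{x'}}=e^{-\|x-x'\|_G^2/2}$, the last expression is the right side of \eqref{eq:ho}.

\underline{Part (c):} Suppose first that $Y$ is a Poisson process or that $Y=\phi(X)+Z$. For every $k$, we can write $Y$ as a function of conditionally independent pieces $Y_1,\dots,Y_k$, each satisfying \eqref{eq:kl} with $G/k$. The pieces are Poisson processes with $1/k$ of the intensity, or $Y_j=k^{-1/2}\phi(X)+Z_j$. Let $U_j=(G/k)^{1/2}X+Z_j'$.

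For any input law on the support of $X$, take the output law at the point $\E X$ as a reference measure. This gives $I(X;Y_j)\le\frac1{2k}\Tr(G\Cov X)$. On the other hand, $kI(X;U_j)$ increases to $\frac12\Tr(G\Cov X)$ as $k\to\infty$. By Dini's theorem, the convergence is uniform on the simplex of input laws. Hence $I(X;Y_j)\le I(X;U_j)+\epsilon_k/k$ for all these laws, with $\epsilon_k\to0$. Replace $Y_j$ by $U_j$ one index at a time, conditioning on the other $k-1$ outputs. This gives $I(X;Y)\le I(X;G^{1/2}X+Z)+\epsilon_k$, and we let $k\to\infty$.

For random $\phi$, we may assume that $\phi(0,\omega)=0$. Represent $X$ by its indicator vector. Given $\omega$, the channel is then linear, and its SNR matrix is the Gram matrix of the vectors $\phi(x,\omega)$, with $x$ in the support. By concavity, replacing this matrix by its mean does not decrease the information. The mean is the Gram matrix of the functions $\phi(x,\cdot)$ in $L^2(\omega)$. For arbitrary $x\in\mathbb R^n$, project $\phi(x,\cdot)$ onto the finite-dimensional span of these functions. This defines a deterministic sensor that has the mean Gram matrix and satisfies \eqref{eq:kl}, so the previous case applies.

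\underline{Part (d):} By a change of coordinates, assume that $G=I$. Let $v_s=v+\sqrt sZ$ have density $e^{-\varphi_s}$. We claim that
\begin{align}\label{eq:hess}
0\preceq\nabla^2\varphi_s\preceq(1+s)^{-1}I.
\end{align}
The first inequality holds because convolution preserves log-concavity. For the second, write $e^{-\varphi(v)}=e^{-\|v\|^2/2}\chi(v)$ with $\chi$ log-convex. Then $e^{-\varphi_s(y)}$ is proportional to
\begin{align*}
e^{-\|y\|^2/(2(1+s))}\,\E\chi\Big(\frac y{1+s}+\sqrt{\frac s{1+s}}\,Z\Big),
\end{align*}
and mixtures of log-convex functions are log-convex.

Put $Y_s=\sqrt{1+s}\,X+v_s$ and $\xi=\nabla\varphi_s(v_s)$. The density $q_x$ of $Y_s$ given $X=x$ solves $\partial_sq_x+\operatorname{div}(q_x\beta)=0$, with velocity
\begin{align*}
\beta=\frac{X}{2\sqrt{1+s}}+\frac\xi2=\frac{Y_s-v_s}{2(1+s)}+\frac\xi2.
\end{align*}
If $q$ is the density of $Y_s$, then $\nabla\log(q_X/q)(Y_s)=\E[\xi|Y_s]-\xi$. For $s>0$ we may differentiate under the integral and integrate by parts, since $X$ takes finitely many values, $v_s$ has exponential tails and $\nabla\varphi_s$ is Lipschitz. Thus
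\begin{align*}
\frac{d}{ds}I(X;Y_s)=\E\big\langle\beta,\E[\xi|Y_s]-\xi\big\rangle
=\frac14\E\Big\langle\frac{v_s-v_s'}{1+s}-(\xi-\xi'),\ \xi-\xi'\Big\rangle,
\end{align*}
where $(v_s',\xi')$ is a conditionally independent copy of $(v_s,\xi)$ given $Y_s$. We have $\xi-\xi'=H(v_s-v_s')$ for an averaged Hessian $H$ that satisfies \eqref{eq:hess}. The derivative is therefore nonnegative.

By lower semicontinuity at $s=0$ and by data processing,
\begin{align*}
I(X;X+v)\le I(X;Y_s)\le I\big(X;\sqrt{1+1/s}\,X+Z\big)\qquad\text{for all }s>0.
\end{align*}
Let $s\to\infty$.

\underline{Part (e):} With $U=X+G^{-1/2}Z$,
\begin{align*}
I(X;X+v)-I(X;U)\le I(X;X+v|U)=h(X+v|U)-h(v)\le h(v-G^{-1/2}Z)-h(v).
\end{align*}
The right side equals $c$, by the symmetry of $Z$. \qed

\section{Conclusions}

The semidefinite program for LQG control with side information remains a lower bound when the plant noise and the sensors are replaced by less capable ones, whether nonlinear, non-Gaussian or adaptively selected. For linear sensors and $\rho$-regular noises, this determines the optimal excess cost within a factor $\rho$ at every rate. For Gaussian plant noise, it solves exactly the design problem in which the controller also chooses a Lipschitz sensor. Two questions are left open. One is the exact value of $\Rate(d)$ for a fixed non-Gaussian system. The other is the best constant in place of the factor four in Theorem~\ref{th:nec}.

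\begin{thebibliography}{99}
\bibitem{sabag} O.~Sabag, P.~Tian, V.~Kostina, and B.~Hassibi, ``Reducing the LQG cost with minimal communication,'' arXiv:2109.12246, 2021.
\bibitem{cuvelier} T.~C. Cuvelier and T.~Tanaka, ``Rate of prefix-free codes in LQG control systems with side information,'' arXiv:2101.09329, 2021.
\bibitem{tanaka} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~1, 2018.
\bibitem{korner} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{wss} H.~Weingarten, Y.~Steinberg, and S.~Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~9, 2006.
\bibitem{liu} T.~Liu and P.~Viswanath, ``An extremal inequality motivated by multiterminal information-theoretic problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, 2007.
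\bibitem{rioul} O.~Rioul, ``Yet another proof of the entropy power inequality,'' arXiv:1606.05969, 2016.
\bibitem{khsi} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in scalar LQG control and tracking with side information,'' in \emph{Proc. 56th Allerton Conf.}, 2018.
\bibitem{stavrou} P.~A. Stavrou and M.~Skoglund, ``LQG control and linear policies for noisy communication links with synchronized side information at the decoder,'' \emph{Automatica}, vol.~123, 2021.
\bibitem{lev} O.~Lev and A.~Khina, ``Gauss--Markov source tracking with side information: Lower bounds,'' arXiv:2004.08409, 2020.
\bibitem{ltk} S.~Li, T.~Tanaka, and H.~Kim, ``Rate lower bounds for multi-sensor networked control and their application to decoder side information,'' arXiv:2607.04172, 2026.
\bibitem{likim} S.~Li and H.~Kim, ``Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources,'' arXiv:2608.26917, 2026.
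\bibitem{kh} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, 2019; arXiv:1612.02126.
\bibitem{atay} E.~U. Atay, V.~Chandrasekaran, and V.~Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{sensing} M.~Li, F.~Liu, Y.~Xiong, J.~Xu, T.~Liu, W.~Yuan, and S.~Jin, ``How much sensing information is needed to control an unstable linear system?'' arXiv:2606.31396, 2026.
\bibitem{pcrb} P.~Tichavsk\'y, C.~H. Muravchik, and A.~Nehorai, ``Posterior Cram\'er--Rao bounds for discrete-time nonlinear filtering,'' \emph{IEEE Trans. Signal Process.}, vol.~46, no.~5, 1998.
\bibitem{haussler} D.~Haussler and M.~Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' \emph{Ann. Statist.}, vol.~25, no.~6, 1997.
\bibitem{aishwarya} G.~Aishwarya and D.~Li, ``The Kneser--Poulsen phenomena for entropy,'' arXiv:2409.03664, 2024.
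\bibitem{zamir} R.~Zamir, ``The rate loss in the Wyner--Ziv problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, 1990.
\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{reeves} G.~Reeves, H.~D. Pfister, and A.~Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.
\end{thebibliography}

\end{document}
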